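# Tight Bounds for the Threshold Modification of Monte-Carlo Tree Search in Win/Loss Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuning the score of a Monte-Carlo Tree Search (MCTS) can destroy its consistency. As a protection, Berthier, Doghmen and Teytaud [1] proposed to play at random in every node whose success rate is below a threshold θ. They allow any θ in (0,1) and use θ = 0.3. We determine what the best possible score can achieve under this modification, in the worst case over deterministic win/loss game trees of depth D with at most b moves per node. The players need not alternate, random moves are uniform, statistics start from zero, and the score learns rewards only from simulations. We show the following.

- If θ > 1/b, no score is consistent. For θ = 0.3, one node with four moves is a counter-example.
- If θ = 1/b, the optimal error probability after t simulations is of order $t^{-1/2^D}$. A small error therefore costs a doubly exponential number of simulations.
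- If θ < 1/b, the optimal number of simulations is of order $\lambda^D$, where $\lambda=b(1-\theta)/(1-b\theta)>b$.
- If the random move is played only with probability 1−θ, consistency holds for every b, for scores that select refuted moves with vanishing frequency.

## 1 Introduction: the price of a safeguard in MCTS

An MCTS program chooses moves by a score, which may be tuned by hand or automatically. A tuned score can neglect the only good move forever. UCT [8] avoids this by simulating every node infinitely often. The threshold modification of [1, Algorithm 2] is designed to be more frugal, since it overrides the score only where the player to move is doing badly. It is proposed as a guarantee of consistency in deterministic win/loss games that leaves the score free for tuning. No rate is given.

We ask how much tuning can achieve once this safeguard is in place. An answer requires:

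- lower bounds that hold for every score, including randomized scores that use the whole history of the search;
- one score that matches these bounds on every game.

The answer has three regimes, and one of them contradicts the guarantee proposed in [1]. Random moves lose simulations, and these losses lower the success rate that triggers random moves. A node may thus never hand control back to the score. Even when it does, its father has to make up for all the losses incurred in the meantime, so the cost compounds along a line of play.

The closest earlier observation is in [1] itself, where constant ε-greedy exploration is shown to be inconsistent. Czech, Korus and Kersting [3] also note that random moves corrupt the values of ancestors. Super-exponential lower bounds are due to Coquelin and Munos [2] and to Orseau and Munos [9]. They use a chain, as we do, but they concern particular scores and graded rewards. Shah, Xie and Xu [11] prove convergence rates for a polynomial exploration bonus. Our lower bounds cover all scores and use only wins and losses. We know of no earlier bounds for the threshold modification.

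Three ideas come from elsewhere. The score that attains our bounds is a least-failures rule (see Kelly [7]), a form of Robbins's "stay on a winner" [10]. The trapping of a single node resembles lock-in for generalized urns [6]. The growth at θ = 1/b resembles that of a branching process with infinite mean [4].

Section 2 states and proves the theorem. Section 3 gives examples, extensions and a repair.

## 2 Model and theory

A game is a finite tree of max nodes, min nodes and terminal nodes. Terminal nodes have reward 0 or 1, and the root is a max node. We write $V(v)$ for the minimax value of a node $v$. Let $\mathcal G(b,D)$ be the class of games of depth at most $D$ in which each node has at most $b$ children. As in [1], a player may move several times in a row.

A simulation is a path from the root to a leaf. The *mover* at $v$ wins it if $v$ is a max node and the reward is 1, or if $v$ is a min node and the reward is 0. For each node we keep:

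- the number $n(v)$ of completed simulations through $v$;
- if $v$ is not terminal and $n(v)>0$, the fraction $\mu(v)$ of them won by the mover at $v$, called the *success rate*.

A *score* is any rule for choosing a child. It may be randomized, and it may use the shape of the tree and everything observed so far. It learns the reward of a leaf only when a simulation reaches that leaf. Scores with prior knowledge of the rewards are discussed in Section 3.

```
for each simulation do
    v ← root
    while v is not terminal do
        if n(v) > 0 and μ(v) < θ then
            v ← a uniformly random child of v       // random step
        else
            v ← the child of v chosen by the score  // score step
    update the statistics along the path
decision ← most simulated child of the root         // ties: fixed order
```

**Algorithm 1:** MCTS with the threshold modification. This is Algorithm 2 of [1], with thresholds θ and 1−θ for the two players, and with its random draw read as uniform.

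The algorithm is *consistent* on a game if, almost surely, its decision is optimal after all sufficiently large numbers of simulations. The best error probability that tuning can guarantee is

$$
\mathrm{err}_D(t)=\inf_{\text{scores}}\ \sup_{\text{games in }\mathcal G(b,D)}\ P(\text{the decision after } t \text{ simulations is not optimal}).
$$

The *least-losses score* chooses the child through which the mover has lost the fewest simulations, with ties broken in a fixed order.

**Theorem (Limits of the threshold modification).** *Fix $b\ge2$, $\theta\in(0,1)$ and $\varepsilon>0$. There are positive constants $c,C$ depending only on $(b,\theta)$, and $\delta,D_0$ depending only on $(b,\theta,\varepsilon)$, such that the following holds for all $D,t\ge1$.*

*(i) If $\theta<1/b$, let $\lambda=\dfrac{b(1-\theta)}{1-b\theta}$. Then*

$$
\mathrm{err}_D(t)\le \frac{C\lambda^D}{t},\qquad\text{and}\qquad \mathrm{err}_D(t)\ge 1-\frac1b-\varepsilon\ \text{ whenever } t\le\delta\lambda^D .
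$$

*(ii) If $\theta=1/b$, then*

$$
c\,t^{-1/2^D}\le \mathrm{err}_D(t)\le C\,t^{-1/2^D}.
$$

*(iii) If $\theta>1/b$, then $\mathrm{err}_D(t)\ge c$. If moreover $D\ge D_0$, then $\mathrm{err}_D(t)\ge1-\frac1b-\varepsilon$.*

*The least-losses score achieves both upper bounds. For this score they also bound the probability of a wrong decision at any time from $t$ onwards.*

**Remark 1:** Some score is consistent on all of $\mathcal G(b,D)$ if and only if $\theta\le1/b$. Sufficiency follows from the last sentence of the theorem. For necessity, the proof of (iii) bounds the average error over $b$ fixed games, so on one of them the error does not tend to zero.

**Remark 2:** This does not contradict the consistency theorem of [1]. That theorem assumes that underestimated nodes explore all their children (its Eq. 5), and that inferior children receive a vanishing share of the simulations (its Eq. 4). The modification secures the first assumption but can destroy the second.

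**Remark 3:** The error $1-1/b$ is that of a blind guess. In case (ii), for small $\eta$, reaching error $\eta$ takes between $(c/\eta)^{2^D}$ and $\lceil(C/\eta)^{2^D}\rceil$ simulations.

**Proof of the Theorem:**

Give each non-terminal node an independent sequence of uniformly random children, called its *coins*. Its $m$-th random step uses its $m$-th coin. The internal randomness of the score is called its *seed*. We prove the lower bounds first.

**The hard games.** Take the complete $b$-ary tree of depth $D$, with only max nodes above the leaves. One leaf $x_0$, chosen uniformly, has reward 1, and all other leaves have reward 0. It suffices to bound the error averaged over $x_0$.

Let $x_h$ be the ancestor of $x_0$ at height $h$, so that $x_D$ is the root. Let $\xi_h(m)$ be the indicator that the $m$-th coin of $x_h$ is $x_{h-1}$. Given $x_0$, these are independent Bernoulli variables of mean $1/b$. Define the random walks

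$$
S_h(m)=\frac1{1-\theta}\sum_{i=1}^m\big(\xi_h(i)-\theta\big).
$$

Let $\tau_h+1$ be the value of $n(x_h)$ when $\mu(x_h)$ is first at least $\theta$, with $\tau_h=\infty$ if this never happens. The visits to $x_h$ numbered $2,\dots,\tau_h+1$ are random steps.

Let $B_t$ be the most frequent child among the score's first choice at the root and the first $t-1$ coins of the root, with ties broken as in the decision. If $\tau_D\ge t$, the decision after $t$ simulations is $B_t$. Since $B_t$ is independent of $x_0$, we have $P(B_t=x_{D-1})=1/b$. Hence

$$
P(\text{wrong decision after } t \text{ simulations})\ge 1-\tfrac1b-P(\tau_D<t). \tag{1}
$$

The next lemma shows how a delay passes from a node to its father. It holds on every run, whatever the score does.

**Lemma.** *Let $h\ge2$ and $\tau_{h-1}\ge1$. If $\tau_h<\infty$, then $\tau_{h-1}<\infty$ and*

$$
S_h(\tau_h)>\tau_{h-1}-1. \tag{2}
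$$

*Proof.* Consider the moment when $\mu(x_h)$ first reaches $\theta$. The node $x_h$ then has $w\ge\theta(\tau_h+1)$ wins. The node $x_{h-1}$ has the same wins and no more visits, so its success rate is also at least $\theta$. It has therefore reached $\theta$ by this moment.

Just before it first did so, $x_{h-1}$ had $\tau_{h-1}$ visits and success rate below $\theta$. It thus had more than $(1-\theta)\tau_{h-1}$ losses. Counting the visits to $x_{h-1}$ in two ways gives

$$
1+\sum_{i=1}^{\tau_h}\xi_h(i)\ \ge\ n(x_{h-1})\ >\ \theta(\tau_h+1)+(1-\theta)\tau_{h-1}.
$$

This rearranges to Eq. 2. □

We use the lemma in the following form, for $h\ge2$ and real $y,y'\ge1$:

$$
\tau_{h-1}\ge y\ \text{ and }\ \max_{m\le y'}S_h(m)\le y-1\quad\Longrightarrow\quad\tau_h>y'. \tag{3}
$$

To start the chain of delays, we note that for $1\le j\le D$ and every integer $k\ge1$,

$$
P(\tau_j<k)\le k\,b^{-j}. \tag{4}
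$$

Indeed, condition on $x_j$, the coins and the seed. Until it reaches $x_0$, the run coincides with the run on the game whose rewards are all 0. In that run, the first $k$ simulations through $x_j$ reach at most $k$ leaves. If $x_0$ is not among them, then $\tau_j\ge k$. Since $x_0$ is uniform among the $b^j$ leaves below $x_j$, Eq. 4 follows.

**Lower bound in (i).** The steps of $S_h$ have mean $(1/b-\theta)/(1-\theta)=1/\lambda$. Let $\sigma^2$ be their variance. Put $\gamma=(\lambda^{-3/4}-\lambda^{-1})/4>0$. For an integer $k\ge1/\gamma$, define

$$
Y_i=\tfrac k2\big(\lambda^i+\lambda^{3i/4}\big),\qquad i\ge0.
$$

Then $Y_0=k$ and $\lambda^i\le Y_i\le k\lambda^i$. For $i\ge1$,

$$
Y_{i-1}-1-Y_i/\lambda=2\gamma k\lambda^{3i/4}-1\ge\gamma k\lambda^{3i/4}.
$$

Kolmogorov's maximal inequality gives, for each $h$,

$$
P\Big(\max_{m\le Y_i}S_h(m)>Y_{i-1}-1\Big)\le\frac{\sigma^2}{\gamma^2k}\,\lambda^{-i/2}.
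$$

Choose $k$ so that the sum of these bounds over $i\ge1$ is at most $\varepsilon/2$. Then choose $j\ge1$ with $kb^{-j}\le\varepsilon/2$.

Suppose that $D\ge j$. Apply Eq. 4 at height $j$, and Eq. 3 at each height $j+i$ with $y=Y_{i-1}$ and $y'=Y_i$. With probability at least $1-\varepsilon$, we obtain $\tau_D\ge Y_{D-j}\ge\lambda^{D-j}$. Eq. 1 proves the claim with $\delta=\lambda^{-j}$. If $D<j$, then $\delta\lambda^D<1$ and there is nothing to prove.

**Lower bound in (ii).** The steps now have mean 0 and variance $1/(b-1)\le1$. Set $y_D=t$ and $y_{h-1}=2^{h+1}\sqrt{y_h}$ for $h=D,\dots,2$. Since $\sum_{i\ge0}(i+3)2^{-i}=8$,

$$
1\le y_1\le 2^8\,t^{1/2^{D-1}}. \tag{5}
$$

Define the events

$$
F_1=\Big\{\max_{m\le y_1}S_1(m)\le0\Big\},\qquad F_h=\Big\{\max_{m\le y_h}S_h(m)\le y_{h-1}-1\Big\}\quad(h\ge2).
$$

For $h\ge2$ we have $y_{h-1}-1\ge2^h\sqrt{y_h}$, so $P(F_h^c)\le4^{-h}$ by Kolmogorov's inequality.

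For $F_1$ we use the ballot theorem of Takács [12]. It states that if $Z_m$ are the partial sums of i.i.d. nonnegative integer variables, then

$$
P(Z_m<m\text{ for all }1\le m\le y)=E\,(1-Z_y/y)^+ .
$$

Take the variables $b\,\xi_1(i)$. The right side is positive for every integer $y\ge1$. By the central limit theorem and bounded second moments, it is asymptotic to $\sqrt{(b-1)/(2\pi y)}$. Eq. 5 therefore gives $P(F_1)\ge c'\,t^{-1/2^D}$, with $c'>0$ depending only on $b$.

Let $E=\{\tau_1\ge1\}$, the event that the first choice at $x_1$ does not find $x_0$. On $E\cap F_1$, the first $m+1$ visits to $x_1$ contain at most $m/b$ wins for each $m\le y_1$, so $\tau_1>y_1$. By Eq. 3, we have $\tau_D>t$ on $E\cap F_1\cap\dots\cap F_D$.

Condition on $x_1$, the seed, and the coins of all nodes other than $x_1$. These data determine the first choice at $x_1$. The leaf $x_0$ is still uniform among the children of $x_1$, and the sequence $\xi_1$ is independent of $x_0$ and of these data. So $E\cap F_1$ has conditional probability at least $(1-1/b)P(F_1)\ge P(F_1)/2$.

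If $D=1$, then on $E\cap F_1$ the winning leaf receives fewer than $t/b$ of the first $t$ simulations, so the decision is wrong.

If $D\ge2$, the conditioning data determine the event $F_2\cap\dots\cap F_D\cap\{B_t\ne x_{D-1}\}$. Its probability is at least $\frac12-\sum_{h\ge2}4^{-h}=\frac5{12}$.

In both cases the error is at least $\frac5{24}P(F_1)$, which proves the claim.

**Lower bounds in (iii).** The steps have negative mean, so $\sup_mS_h(m)$ is almost surely finite. Choose $k$ so that this supremum exceeds $k-1$ with probability at most $\varepsilon/2$. Then choose $j\ge1$ with $kb^{-j}\le\varepsilon/2$. For $D>j$, Eqs. 2 and 4 show that $\tau_{j+1}=\dots=\tau_D=\infty$ with probability at least $1-\varepsilon$. Eq. 1 gives the second claim, with $D_0=j+1$.

For the first claim it suffices to take $D=1$. Let $\xi_1(0)$ be the indicator that the score's first choice is $x_0$. The variables $\xi_1(0),\xi_1(1),\dots$ are i.i.d. with mean $1/b$. Let $A$ be the event that all their running averages are below $\theta$. These averages form a reversed martingale, so Doob's maximal inequality gives

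$$
P(A)\ge1-\frac1{b\theta}>0. \tag{6}
$$

On $A$, every step after the first is random. Let $A_t=\{\xi_1(0)+\dots+\xi_1(t-1)<t/b\}$. On $A\cap A_t$ the decision after $t$ simulations is wrong.

Both events are decreasing in the $\xi_1(i)$. By Harris's inequality [5], two decreasing events of independent variables are nonnegatively correlated, so $P(A\cap A_t)\ge P(A)P(A_t)$. Finally, $P(A_t)$ is positive for each $t$ and tends to $1/2$. It is therefore bounded away from zero.

**Upper bounds: reduction to counting errors.** From now on the game is arbitrary and the score is least-losses. The choice at a node depends only on its coins and on the earlier simulations through it. The successive simulations through $v$ thus have the same outcomes as those of the algorithm started at $v$.

Let $M(v)$ be the number of simulations with reward different from $V(v)$ in the infinite run started at $v$. It is a function of the coins in the subtree of $v$, and it is 0 at a leaf.

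If the root has value 0, every decision is optimal. Otherwise, a child $u$ of value 0 is simulated at most $M(\mathrm{root})+M(u)$ times, because its rewards 0 count in the first term and its rewards 1 in the second. A wrong decision at any time from $t$ onwards therefore implies

$$
M(\mathrm{root})+M(u)\ge t/b\quad\text{for some child } u \text{ of the root}. \tag{7}
$$

If $v$ is lost for its mover, all its children have the value of $v$, and

$$
M(v)\le\sum_{u\text{ child of }v}M(u). \tag{8}
$$

It remains to treat a node $v$ that is won for its mover. Number its children $1,\dots,d$, where $d\le b$ and child 1 is a winning move. Write $M$ for the error count of child 1, which is independent of the coins of $v$. At a given moment of the run started at $v$, let:

- $w$ and $\ell$ be the mover's wins and losses, and $\ell_i$ the losses through child $i$, so that $\ell_1\le M$;
- $R$ be the number of random steps made at $v$;
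- $s$ be the number of score steps that went to child 1 and lost.

Also let $N_i(m)$ be the number of the first $m$ coins of $v$ that equal $i$.

**Upper bound in (i).** Put

$$
U=\frac Rd+s,\qquad \Delta=\max_{i}\max_{m\le R}\Big|N_i(m)-\frac md\Big|.
$$

Child 1 has at least $N_1(R)+s$ visits and at most that many losses. Hence

$$
w\ge U-\Delta-\ell_1,\qquad \ell_1\le U+\Delta. \tag{9}
$$

Next let $i\ne1$. Suppose that the score has chosen $i$ at least once, and use primes for the values just before the last such choice. The score then had $\ell_i'\le\ell_1'$, so

$$
\ell_i\le\ell_1'+1+N_i(R)-N_i(R')\le U'+\Delta+1+\frac{R-R'}d+2\Delta\le U+3\Delta+1.
$$

If the score has never chosen $i$, the same bound follows from $\ell_i\le N_i(R)$. Thus

$$
\ell\le\ell_1+(b-1)(U+3\Delta+1). \tag{10}
$$

Before a random step we have $(1-\theta)w<\theta\ell$. Substituting Eqs. 9 and 10, and using $\theta(b-1)<1$, gives

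$$
(1-b\theta)U-\ell_1<4\Delta+1.
$$

The left side starts at 0. A random step raises it by at most 1. A score step never raises it, since $\ell_1$ increases whenever $s$ does. As $\Delta$ is nondecreasing, at all times

$$
(1-b\theta)U\le\ell_1+4\Delta+2. \tag{11}
$$

Now $1+(b-1)/(1-b\theta)=\lambda$ and $R\le bU$. With constants $C_1,C_2,\dots$ depending only on $(b,\theta)$, Eqs. 10 and 11 yield

$$
\ell\le\lambda M+C_1(\Delta+1),\qquad R\le C_1(M+\Delta+1). \tag{12}
$$

Assume that $EM<\infty$, and stop the run after a fixed number of simulations. Each $N_i(R)-R/d$ is a martingale in the number of simulations, with second moment at most $ER/d$. Doob's $L^2$ inequality, summed over $i$, gives $E\Delta^2\le4\,ER$.

The second part of Eq. 12 now gives $ER\le C_1(EM+1+2\sqrt{ER})$. Since $ER$ is finite, it follows that $ER\le C_2(EM+1)$. Insert this in the first part and let the number of simulations tend to infinity:

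$$
EM(v)\le\lambda\,EM+C_3\sqrt{EM+1}. \tag{13}
$$

Let $a_h$ be the supremum of $EM(v)+1$ over all nodes of height at most $h$, in all games with at most $b$ children per node. Then $a_0=1$. Eqs. 8 and 13, with $b<\lambda$, give $a_{h+1}\le\lambda a_h+C_3\sqrt{a_h}$. Hence $\sqrt{a_{h+1}}\le\sqrt\lambda\sqrt{a_h}+C_3$, and so $a_h\le C_4\lambda^h$. Eq. 7 and Markov's inequality complete case (i).

**Upper bound in (ii).** Consider again a node $v$ won for its mover. The score chooses child $i$ only when $\ell_i\le\ell_1\le M$. Score steps therefore lose at most $b(M+1)$ simulations in total.

Split $w-n(v)/b$ into the contributions of the two kinds of steps. Score steps contribute at least $-(M+1)$. Random steps contribute at least $N_1(R)-M-R/b$. A further random step is thus possible only if

$$
N_1(R)-R/b<2M+1.
$$

Let $\rho$ be the first $m$ with $N_1(m)-m/b\ge2M+1$. There are at most $\rho$ random steps in the whole run, so

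$$
M(v)\le\rho+b(M+1). \tag{14}
$$

To bound the tail of $\rho$ we may assume $d=b$, since a smaller $d$ makes $N_1$ stochastically larger. Condition on $M$. The walk $N_1(m)-m/b$ is centered, and its steps lie in $[-1,1]$ and have variance $\beta=(b-1)/b^2$.

For $z\ge1$, stop the walk when it leaves $(-\sqrt z,\,2M+1)$. By optional stopping, it leaves at the bottom with probability at most $2(M+1)/\sqrt z$. Its expected exit time is at most $2(M+1)(\sqrt z+1)/\beta$. Therefore

$$
P(\rho>z\mid M)\le\frac{2(1+2/\beta)(M+1)}{\sqrt z}.
$$

Together with Eq. 14, this gives a constant $L\ge b^2$, depending only on $b$, such that for all $z>0$,

$$
P(M(v)+1>z)\le E\min\Big(1,\frac{L(M+1)}{\sqrt z}\Big). \tag{15}
$$

Let $\alpha_h=2^{-h}$, $K_1=L$ and $K_{h+1}=K_hL^{\alpha_h}/(1-\alpha_h)$. The sequence $K_h$ is increasing, and it is bounded because $\sum\alpha_h<\infty$. We claim that every node of height at most $h$ satisfies

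$$
P(M(v)+1>z)\le K_h\,z^{-\alpha_h}\qquad\text{for all }z>0. \tag{16}
$$

This is clear for leaves, and for $h=1$ it follows from Eqs. 8 and 15. Assume it for $h$, and let $v$ be a non-terminal node of height at most $h+1$.

If $v$ is won for its mover, put $y=\sqrt z/L$. The right side of Eq. 15 equals

$$
\frac1y\int_0^yP(M+1>r)\,dr\le\frac{K_h\,y^{-\alpha_h}}{1-\alpha_h}=K_{h+1}z^{-\alpha_{h+1}}.
$$

If $v$ is lost for its mover, Eq. 8 bounds the probability by $bK_h(z/b)^{-\alpha_h}\le K_h^2z^{-\alpha_h}$. A probability is at most its own square root, so it is at most $K_hz^{-\alpha_{h+1}}$. This proves Eq. 16.

By Eq. 7, a wrong decision from time $t$ onwards requires one of at most $b+1$ error counts to be at least $t/(2b)$. By Eq. 16, this has probability at most $2b(b+1)K_D\,t^{-1/2^D}$. The theorem is proved. □

## 3 Remarks and examples

**The threshold 0.3.** Table 1 evaluates the theorem at the value used in [1].

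| Moves per node | Leaves | Simulations needed with the best score |
|---|---|---|
| 2 | $2^D$ | $\Theta(3.5^D)$ |
| 3 | $3^D$ | $\Theta(21^D)$ |
| $b\ge4$ | $b^D$ | no finite number |

**Table 1.** Worst-case cost of a sufficiently small fixed error probability, for θ = 0.3.

Take a single node with 81 terminal moves, of which one, placed uniformly, wins. By Eq. 6, with probability above 0.95 the score is never consulted after the first simulation. By Eq. 1, the decision is wrong with probability above 0.94 at every budget.

If the node belongs to the opponent, the same event makes the program's estimate of its own winning chances tend to 80/81, although the position is lost. This is the kind of overconfidence that the modification was meant to remove.

**Search without the modification.** The least-losses score alone is consistent and has a smaller worst-case growth rate. At a node won for its mover, it loses at most $M+(b-1)(M+1)$ simulations. With Eq. 8, this gives $M(v)+1\le b^h$ at height $h$. By Eq. 7, the decision is always optimal after $2b^{D+1}$ simulations. For $0<\theta<1/b$, the modification therefore costs the best score a factor of order at least $(\lambda/b)^D$.

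**One mistake of a well-informed score.** Allow the score to know the hard game completely. Suppose only that its first choice at $x_1$ is wrong, so that $\tau_1\ge1$. Without the modification, this could be the only lost simulation.

With the modification, the lemma still applies. We have $S_h(m)\le m$ always, and $S_h(m)\le m-1$ for $m\ge1$ when $\xi_h(1)=0$. Eq. 2 gives

$$
\tau_h\ge\tau_{h-1}+\big(1-\xi_h(1)\big)\qquad(h\ge2).
$$

For any $k$ and sufficiently large $j$, the event $\{\tau_1\ge1,\ \tau_j<k\}$ thus has probability at most $\varepsilon/2$. This replaces Eq. 4 in the proofs above. With new constants $\delta$ and $D_0$, we obtain

$$
P(\tau_1\ge1,\ \tau_D<\delta\lambda^D)\le\varepsilon\quad\text{if }\theta<1/b,
$$

$$
P(\tau_1\ge1,\ \tau_D<\infty)\le\varepsilon\quad\text{if }\theta>1/b\text{ and }D\ge D_0 .
$$

One wrong choice at the end of the winning line is enough to make the root play at random for an exponential time, or forever.

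**Prior counts.** The framework of [1] allows success rates of the form $(w+\kappa_2)/(n+\kappa_1)$. Suppose that the constants $\kappa_1>0$ and $\kappa_2\in[0,\kappa_1]$ are the same at all nodes. Then the lower bound in (i) and the second bound in (iii) remain true, with $\delta$ and $D_0$ depending also on $\kappa_1$ and $\kappa_2$.

To see this, let $g$ be the least positive integer with $\kappa_2<\theta(g+\kappa_1)$. As in Eq. 4, the first $g+k$ simulations through $x_j$ are lost, except with probability $(g+k)b^{-j}$. On this event, each $x_h$ with $h\ge j$ is below the threshold after $g$ visits. Let $\tau_h+g$ be the visit at which it returns to the threshold, so that $\tau_j\ge k$.

In the proof of the lemma, the prior terms in the wins and in the losses cancel. What remains is

$$
g+\sum_{i=1}^{\tau_h}\xi_h(i)>\theta(\tau_h+g)+(1-\theta)(\tau_{h-1}+g-1),
$$

which is Eq. 2 again. Define $B_t$ as the decision after $t$ simulations on the game whose rewards are all 0. The rest of the two proofs is unchanged.

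**Alternating players.** Insert a min node with a single child on each edge of the hard games. The run at the max nodes does not change. All the lower bounds therefore hold for strictly alternating games, with $D$ counting the moves of the max player. In particular, the frontier $\theta\le1/b$ is the same for these games.

**A repair.** Change Algorithm 1 so that, below the threshold, it makes a random step with probability $\pi\in(0,1]$ and a score step otherwise. We require of the score the following weak form of Eq. 4 of [1]:

> (S) Almost surely, if two children $u,u'$ of $v$ are simulated infinitely often, and the mover's winning frequency tends to 1 through $u$ and to 0 through $u'$, then the number of score steps to $u'$ is $o(n(v))$.

The smoothed score $(w+K)/(n+2K)$ of [1] satisfies (S), since it makes only finitely many such steps. So does UCT, which makes $O(\log n(v))$ of them.

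**Proposition.** *Suppose that the score satisfies (S) and that*

$$
\pi\,(1-1/b)<1-\theta. \tag{17}
$$

*Then the algorithm is consistent on $\mathcal G(b,D)$. Almost surely, the empirical value converges to $V(v)$ at every node $v$ simulated infinitely often, and only finitely many random steps are made at nodes won for their mover.*

*If the inequality in Eq. 17 is strictly reversed, then for every score there is a game of depth one on which, with positive probability, the empirical value of the root does not converge to its true value.*

*Proof.* We prove convergence by induction on the height of a node $v$ simulated infinitely often. It is clear for leaves. If $v$ is lost for its mover, all its children have the same value, and convergence follows by averaging.

Let $v$ be won for its mover. We first show that some winning child is simulated infinitely often. If $v$ is below the threshold infinitely often, then almost surely all children are simulated infinitely often. Otherwise the mover eventually wins at least a fraction $\theta$ of the simulations, and by induction the losing children cannot supply these wins.

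By (S), only $o(n(v))$ score steps go to losing children. By induction, only $o(n(v))$ simulations are lost through winning children. At each visit, the conditional probability of a random step to a losing child is at most $\pi(1-1/b)$. The strong law for bounded martingale differences gives

$$
\liminf\mu(v)\ge1-\pi(1-1/b)>\theta .
$$

So random steps at $v$ eventually stop, and then $\mu(v)\to1$. At a root of value 1, it follows that the children of value 0 receive $o(t)$ simulations. This proves consistency.

For the converse, take one node with $b$ leaves, of which one, placed uniformly, wins. The first simulation is lost with probability $1-1/b$. While the node is below the threshold, each simulation is won with conditional probability at most $1-\pi(1-1/b)<\theta$. Couple these outcomes with i.i.d. Bernoulli variables of that mean. As in Eq. 6, the success rate stays below $\theta$ forever with positive probability. □

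With $\pi=1$, the proposition shows that the original modification is consistent for every score satisfying (S) when $\theta<1/b$. With $\pi=1-\theta$, Eq. 17 holds for every $b$, and no larger constant $\pi$ ensures convergence of the values for every $b$. For θ = 0.3, it suffices to randomize 70% of the steps below the threshold.

## 4 Conclusion

On deterministic win/loss trees with at most $b$ moves per node, the threshold modification is compatible with consistency exactly when $\theta\le1/b$. Below this value, the best score needs order $\big(b(1-\theta)/(1-b\theta)\big)^D$ simulations in the worst case. At this value, its error probability is of order $t^{-1/2^D}$. No tuning improves these orders, and the least-losses score attains them. Leaving a fraction θ of the steps below the threshold to a score satisfying (S) gives consistency for all branching factors.

These are worst-case results about the published algorithm with uniform random moves. They do not call into question the improvement that [1] measured for MoGo on a particular position. We have not determined the optimal exponential rate for strictly alternating games, or the rate of the repaired algorithm.

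## References

1. V. Berthier, H. Doghmen, and O. Teytaud. Consistency modifications for automatically tuned Monte-Carlo tree search. In *Learning and Intelligent Optimization (LION 4)*, 2010.
2. P.-A. Coquelin and R. Munos. Bandit algorithms for tree search. In *UAI*, 2007.
3. J. Czech, P. Korus, and K. Kersting. Monte-Carlo graph search for AlphaZero. arXiv:2012.11045, 2020.
4. D. A. Darling. The Galton–Watson process with infinite mean. *Journal of Applied Probability*, 7, 1970.
5. T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society*, 56, 1960.
6. B. M. Hill, D. Lane, and W. Sudderth. A strong law for some generalized urn processes. *Annals of Probability*, 8, 1980.
7. F. P. Kelly. Multi-armed bandits with discount factor near one: the Bernoulli case. *Annals of Statistics*, 9, 1981.
8. L. Kocsis and C. Szepesvári. Bandit based Monte-Carlo planning. In *ECML*, 2006.
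9. L. Orseau and R. Munos. Super-exponential regret for UCT, AlphaGo and variants. arXiv:2405.04407, 2024.
10. H. Robbins. Some aspects of the sequential design of experiments. *Bulletin of the American Mathematical Society*, 58, 1952.
11. D. Shah, Q. Xie, and Z. Xu. Non-asymptotic analysis of Monte Carlo tree search. arXiv:1902.05213, 2019.
12. L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.
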